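# The Price of an Inexact Inner Function in Compositional Minimax Optimization under the Minty Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic minimax problem with composition on both variables is in general nonconvex-nonconcave, and existing guarantees for it rest on the Minty condition. This condition is assumed for the true inner function, whereas an algorithm only has an estimate. We ask how much the estimation error costs in gradient evaluations, and we determine the answer when the inner function depends on $m$ unknown expectations. Accuracy of order $\epsilon$ determines an $\epsilon$-stationary point. Finding one, however, costs a full extragradient run for each ball of radius of order $\epsilon^2$ needed to cover the remaining uncertainty, and no randomized algorithm can share work between these runs. With $n\gtrsim\sigma^2/\epsilon^2$ inner samples of variance $\sigma^2$ and gradient noise of variance $\nu^2$, the optimal gradient complexity is

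$$
\Theta\Big(\frac1{\epsilon^2}+\frac{\nu^2}{\epsilon^4}\Big)\cdot\max\Big\{1,\ \Theta\Big(\frac{\sigma}{\epsilon^2\sqrt n}\Big)\Big\}^{m},
$$

where all hidden constants are absolute. For a deterministic outer function, the optimal number of samples plus gradients is therefore $\Theta(\epsilon^{-4+4/(m+2)})$.

## 1 Introduction

This paper studies the minimax problem with composition on both variables introduced by Deng, Qiao and Mahdavi [1]:

$$
\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ F(x,y):=h(x)+\mathbb E_\zeta\big[f\big(\mathbb E_\xi[g(x,y;\xi)];\zeta\big)\big]-r(y).\tag{1}
$$

Write $w=(x,y)$ and $\mathcal W=\mathcal X\times\mathcal Y$. We focus on inner functions of the form

$$
g(w;\xi)=g_0(w)+A(w)\xi,\qquad \xi\in\mathbb R^m,\tag{2}
$$

where $g_0$ and $A$ may be nonlinear. The data then enter only through $\theta^*=\mathbb E\xi$. Three examples follow.

**Finitely Many Scenarios.** Suppose the inner function is drawn from a list $g_1,\dots,g_m$ with unknown probabilities. Then (2) holds with $\xi$ the indicator vector of the draw.

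**Discrepancy Minimization [2].** This is the application given in [1] for composition on both variables. For linear predictors and the squared loss, the target risk is a linear function of the second-moment matrix of the features. That matrix plays the role of $\theta^*$.

**Additive Noise.** Suppose $A$ is constant, and start the corrected tracker of [1] from a sample average. It then equals $g(w^t;\theta^{t})$ at each step, where $\theta^{t}$ is a moving average of the samples. The correction is exact, and the only remaining error is the offset $\theta^{t}-\theta^*$.

The algorithm CODA-PD of [1] replaces the inner function by its tracker and relies on a Minty condition for $F$. That condition says nothing about the objective obtained by substituting an estimate for $\theta^*$. This leads to our question:

*How accurately must the inner function be known under the Minty condition, and how many gradients does it cost to know it less accurately?*

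Accuracy of order $\epsilon$ is enough to recognize an $\epsilon$-stationary point, and accuracy of order $\epsilon^2$ is enough for the extragradient method to find one. We characterize the whole range between these two scales.

| Inner function | Resource | Complexity | Reference |
|---|---|---|---|
| General, sampled afresh | Gradients | $\tilde O(\epsilon^{-4})$ | [1, Theorem 5] |
| Form (2), $\theta^*$ in a given set $\mathcal U$ | Gradients | $\Theta(Q_0)\,N(\mathcal U,\Theta(\epsilon^2))$ | Theorems 1 and 2 |
| Form (2), $n$ samples | Gradients | $\Theta(Q_0)\max\{1,\Theta(\sigma\epsilon^{-2}n^{-1/2})\}^m$ | Theorem 3 |
| Form (2), deterministic $f$ | Samples plus gradients | $\Theta(\epsilon^{-4+4/(m+2)})$ | Theorem 4 |

*Table 1: Composition on both variables under the Minty condition. Here $Q_0=\epsilon^{-2}+\nu^2\epsilon^{-4}$, and $N$ is the covering number.*

**Contributions.**

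- For every uncertainty set of diameter at most $\epsilon/2$, we show that the gradient complexity is the cost of one extragradient run times the covering number at scale $\epsilon^2$ (Section 3). The algorithm is simple. The main result is that it is optimal.
- We derive the full trade-off between inner samples and gradients. The bounds have no logarithmic factors, and their constants do not depend on $m$ (Section 4).
- For a deterministic outer function, we show that the optimal exponent of the total cost is $4-4/(m+2)$. For $m=1,2,3$ this is $8/3$, $3$ and $16/5$.
- For the lower bound, we construct a minimax zero-chain that has a Minty solution and whose value, gradient and smoothness are bounded independently of its length (Appendix B).

## 2 Related Works

**Compositional Optimization.** Tracking the inner function goes back to Wang et al. [3], and the correction step is due to Chen et al. [4]. Minimax versions are studied in [5, 1, 6]. Our closest predecessor is [1], which states an $\tilde O(\epsilon^{-4})$ bound for (1) with general inner noise and gives no lower bound. Our proofs do not use its results. Jiang and Shanbhag [7] solve variational inequalities while learning a parameter, under monotonicity assumptions.

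**Minimax Optimization under the Minty Condition.** The extragradient method [8] finds a stationary point with $O(\epsilon^{-2})$ exact gradients [9] or about $\epsilon^{-4}$ unbiased stochastic gradients [10, 11, 12]. Liu et al. [13] developed the proximal scheme on which CODA-PD is built. Anagnostides et al. [14] show that an extragradient step separates a nonstationary point from the Minty solutions with a margin of order $\epsilon^2$. The same margin sets the radius of our covering.

**Lower Bounds.** Without the Minty condition, minimax stationarity over product sets is PPAD-hard [15] and requires exponentially many queries [16]. Our instances must satisfy the condition while hiding the parameter at which it holds. We borrow zero-chains from Carmon et al. [17], flat regions from Woodworth and Srebro [18], and Bernoulli masking from Arjevani et al. [19]. Our chain is inspired by Beigel's Boolean function ODD-MAX-BIT [20]. In learning theory, Decatur et al. [21] showed that extra samples can replace computation.

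## 3 Inner Function Known up to a Set

Let $F_\theta$ be the objective (1) with $g(w;\theta)$ in place of the inner expectation, so that $F=F_{\theta^*}$. Define its signed gradient

$$V_\theta=(\nabla_xF_\theta,\,-\nabla_yF_\theta).$$

A *gradient call* takes a pair $(w,\theta)\in\mathcal W\times\mathbb R^m$, draws a fresh $\zeta$, and returns the chain-rule estimate of $V_\theta(w)$.

**Assumption 1.**

1. $\mathcal X$ and $\mathcal Y$ are convex and compact, and $\mathcal W$ has diameter at most $1$.
2. $\|V_\theta(w)-V_{\theta'}(w')\|\le\|w-w'\|+\|\theta-\theta'\|$ for all $w,w'\in\mathcal W$ and $\theta,\theta'\in\mathbb R^m$.
3. Each gradient call is unbiased, with mean squared error at most $\nu^2$.

The unit constants are a normalization. For diameter $D$ and Lipschitz constants $L$ in $w$ and $L'$ in $\theta$, replace $\epsilon,\nu,\theta$ by $\epsilon/(LD),\ \nu/(LD),\ L'\theta/(LD)$.

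**Assumption 2 (Minty Condition).** There is $w^*\in\mathcal W$ such that $\langle V_{\theta^*}(w),w-w^*\rangle\ge0$ for all $w\in\mathcal W$.

This is the assumption of [1], with the sign convention of [13]. It is imposed at $\theta^*$ only.

**Definition 1 (Convergence Measure).** Let $\mathcal P$ be the projection onto $\mathcal W$, and let $G_\theta(w)=w-\mathcal P(w-V_\theta(w))$. A point $w\in\mathcal W$ is *$\epsilon$-stationary* if $\|G_{\theta^*}(w)\|\le\epsilon$.

Up to constant factors, this is the measure used in [1] for (1). If $w$ is $\epsilon$-stationary, then at $\bar w=w-G_{\theta^*}(w)$ the vector $-V_{\theta^*}(\bar w)$ is within $2\epsilon$ of the normal cone. Conversely, this distance bounds $\|G_{\theta^*}(\bar w)\|$ at any $\bar w$, and $G_{\theta^*}$ is $3$-Lipschitz.

Algorithms may be randomized and adaptive. They know $\mathcal W$, $\epsilon$ and the noise levels. Their budgets must hold on every run and must not depend on the dimension of $w$. Throughout, $c,C,\epsilon_0$ are positive absolute constants, $0<\epsilon\le\epsilon_0$, and

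$$Q_0:=\epsilon^{-2}+\nu^2\epsilon^{-4}.$$

In this section the algorithm has no inner samples. It is given a set $\mathcal U\subset\mathbb R^m$ that contains $\theta^*$. We write $N(\mathcal U,b)$ for the smallest size of a $b$-net of $\mathcal U$ with points in $\mathcal U$.

Algorithm 1 runs the extragradient method once for each point of a net. It chooses among the results by a knockout tournament with growing batches, a device from noisy selection [22].

> **Algorithm 1: Net-EG**
>
> **Input:** $\mathcal U$, $w_0\in\mathcal W$ and $b>0$. Set $T=\lceil1/b\rceil$ and $B=\max\{1,\lceil\nu^2/b\rceil\}$.
>
> 1. For each $\theta$ in a smallest $b$-net of $\mathcal U$, and for $t=0,\dots,T-1$, compute
> $$w_{t+1/2}=\mathcal P\big(w_t-\tfrac12\hat V_\theta(w_t)\big),\qquad w_{t+1}=\mathcal P\big(w_t-\tfrac12\hat V_\theta(w_{t+1/2})\big).$$
> Each $\hat V_\theta$ averages $B$ fresh calls. Draw the candidate $w^\theta$ uniformly from $w_0,\dots,w_{T-1}$.
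> 2. In round $k=1,2,\dots$, pair the remaining candidates, with at most one bye. For each paired candidate, estimate $\|G_\theta(w^\theta)\|$ by replacing $V_\theta(w^\theta)$ with the average of $k^4B$ fresh calls. In each pair, keep the candidate with the smaller estimate.
>
> **Output:** the last remaining candidate.

**■ Upper Bound.**

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\mathcal U\ni\theta^*$ have diameter at most $\epsilon/2$. With $b=(\epsilon/104)^2$, Algorithm 1 returns an $\epsilon$-stationary point with probability at least $3/4$. Its number of gradient calls is at most*

$$C\,Q_0\,N(\mathcal U,b).$$

Appendix A contains the proof. The runs of Algorithm 1 see vector fields that differ by at most $\epsilon/2$, so one might expect to reuse most of their work. The next theorem rules this out.

**■ Lower Bound.**

**Theorem 2.** *Let $\nu\ge0$, and let $\mathcal U\subset\mathbb R^m$ be any nonempty set of diameter at most $1/8$. Suppose an algorithm returns an $\epsilon$-stationary point with probability at least $2/3$ on every instance satisfying Assumptions 1 and 2 with $\theta^*\in\mathcal U$. Then its budget of gradient calls is at least*

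$$c\,Q_0\,N(\mathcal U,C\epsilon^2).$$

The proof occupies Appendices B and C. The hard instances have $h=r=0$ and additive inner noise, $g(w;\xi)=(w,\xi)$. Their mean outer function has a bounded Lipschitz gradient on $\mathcal W\times\mathbb R^m$. The bound holds even if each call reveals the value and the full gradient of $f(\cdot\,;\zeta)$ at $(w,\theta)$.

The covering number disappears when one side of the problem keeps its structure for all $\theta$. If every $F_\theta$ is concave in $y$, or every $F_\theta$ is convex in $x$, one can fix any $\theta\in\mathcal U$ and solve that single problem to accuracy $\epsilon/2$. For $\mathcal U$ as in Theorem 1, the result is $\epsilon$-stationary.

## 4 Inner Function Estimated from Samples

Now the algorithm receives $n$ independent copies of $\xi$ in place of a set, where $\mathbb E\|\xi-\theta^*\|^2\le\sigma^2$. It may reuse them freely. Let $Q^*(n)$ be the smallest budget of gradient calls with which some algorithm finds an $\epsilon$-stationary point with probability at least $2/3$, for every such distribution and every instance satisfying Assumptions 1 and 2.

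**■ Separate Budgets.**

**Theorem 3.** *Let $m,n\ge1$. If $n<\sigma^2/(36\epsilon^2)$, then $Q^*(n)=\infty$. If $n\ge256\sigma^2/\epsilon^2$, then*

$$
c\,Q_0\max\Big\{1,\frac{c\,\sigma}{\epsilon^2\sqrt n}\Big\}^m\ \le\ Q^*(n)\ \le\ C\,Q_0\max\Big\{1,\frac{C\sigma}{\epsilon^2\sqrt n}\Big\}^m .
$$

The proof is in Appendix C.2. To read the result, fix $m$ and take $\sigma=1$. With $n\asymp\epsilon^{-4}$ samples, the problem costs as many gradients as it would if the inner function were known. Dividing this sample size by $k$ multiplies the gradient cost by $k^{m/2}$. At the smallest feasible size, $n\asymp\epsilon^{-2}$, the cost is $\Theta(Q_0\,\epsilon^{-m})$.

**■ Total Cost with a Deterministic Outer Function.**

**Theorem 4.** *Let $\sigma=1$ and $\nu=0$. For every $m\ge1$,*

$$
c\,\epsilon^{-4+\frac4{m+2}}\ \le\ \min_{n\ge1}\big(n+Q^*(n)\big)\ \le\ C\,\epsilon^{-4+\frac4{m+2}} .
$$

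The proof is in Appendix C.3. For every fixed $m$, this improves on the exponent $4$ of [1] within the class (2). The optimal method estimates $\theta^*$ less accurately than a single extragradient run requires, and compensates by trying many values. On the hard instances, differences of $g$ at a common sample are already exact. Further variance reduction of the tracker therefore cannot lower the exponent.

## 5 Conclusion

Under the Minty condition, uncertainty about the inner function multiplies the gradient complexity by a covering number at scale $\epsilon^2$. This determines both the trade-off between samples and gradients and the optimal total cost. Our upper bounds use the form (2), and our lower bounds use high-dimensional decision variables and feasible queries. We have not determined the trade-off for general inner noise or for a fixed dimension of $w$.

---

# Appendix

**Organization.** Appendix A analyzes Algorithm 1. Appendix B constructs the hard instances. Appendix C proves Theorems 2, 3 and 4.

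We use the following standard fact [23, Lemma 2.2]. For a closed convex set $\mathcal W$, a point $w\in\mathcal W$ and any vector $V$,

$$
\eta\mapsto\|w-\mathcal P(w-\eta V)\|/\eta\quad\text{is nonincreasing on }(0,\infty).\tag{3}
$$

## A Proof of the Upper Bound

The first lemma is the usual extragradient analysis with a bias term added.

**Lemma 1.** *If $\|\theta-\theta^*\|\le b$, then $\mathbb E\|G_\theta(w^\theta)\|\le9\sqrt b$.*

*Proof.* Write the two estimates used in step $t$ as $a=V_\theta(w_t)+e$ and $a'=V_\theta(w_{t+1/2})+e'$. Both errors are conditionally centered, with second moment at most $b$. The two projections give

$$
\|w_{t+1}-w^*\|^2\le\|w_t-w^*\|^2-\|w_{t+1}-w_t\|^2-\langle a',w_{t+1}-w^*\rangle,
$$

$$
\langle a,w_{t+1/2}-w_{t+1}\rangle\le\|w_{t+1}-w_t\|^2-\|w_{t+1/2}-w_t\|^2-\|w_{t+1}-w_{t+1/2}\|^2.
$$

Adding them and applying Young's inequality yields

$$
\|w_{t+1}-w^*\|^2\le\|w_t-w^*\|^2-\langle a',w_{t+1/2}-w^*\rangle-\|w_{t+1/2}-w_t\|^2+\tfrac14\|a'-a\|^2 .
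$$

Assumptions 1 and 2 give

$$\mathbb E\langle a',w_{t+1/2}-w^*\rangle\ge-b,\qquad \mathbb E\|a'-a\|^2\le3\,\mathbb E\|w_{t+1/2}-w_t\|^2+6b.$$

Summing over $t$, we obtain

$$\frac1T\sum_{t<T}\mathbb E\|w_{t+1/2}-w_t\|^2\le\frac4T+10b\le14b.$$

By (3), $\|G_\theta(w_t)\|\le2\|w_{t+1/2}-w_t\|+\|e\|$. The claim follows because $2\sqrt{14}+1<9$. ∎

### A.1 Proof of Theorem 1

Call $\|G_\theta(w^\theta)\|$ the score of the candidate $w^\theta$. By Lemma 1, the smallest initial score has expectation at most $9\sqrt b$.

In round $k$, each estimated score has expected error at most $\sqrt b/k^2$, because projection is nonexpansive. The winner of a match has score at most the smaller of the two scores plus the two errors. Apply this to the match of the current best candidate. The smallest remaining score then rises in expectation by at most $2\sqrt b/k^2$ in round $k$.

Since $\sum_k2/k^2<4$, the output has expected score at most $13\sqrt b=\epsilon/8$. With probability at least $3/4$, its score is at most $\epsilon/2$. In that case it is $\epsilon$-stationary, because $\|G_\theta(w)-G_{\theta^*}(w)\|\le\|\theta-\theta^*\|\le\epsilon/2$.

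Let $N=N(\mathcal U,b)$. Step 1 uses $2TBN$ calls. Round $k$ has at most $2^{1-k}N$ matches, so Step 2 uses at most $\sum_k2^{2-k}k^4BN=O(BN)$ calls. Finally, $TB=O(Q_0)$. ∎

## B Construction of the Hard Instances

**Proof Sketch.** Take a set of parameters separated at scale $\epsilon^2$, and give each parameter its own hidden chain. A convex-concave *selector* assigns the parameters saddle points that are a constant distance apart. Each chain is switched on only near its own saddle point, so one call advances at most one of these chains. A spare chain covers the rest of the domain.

No point is stationary until some chain has been traversed. The chain of $\theta^*$ has length of order $\epsilon^{-2}$, and all the others are longer than the budget. They cannot be told apart until the end of the short one is reached.

The difficulty is to preserve the Minty condition. The selector has slack only of order $\epsilon^2$ with which to absorb the switching. Each scaled chain must therefore have range $O(\epsilon^2)$, however long it is. A minimization chain loses that much value at every link. In our chain the two players move alternately, and their gains cancel.

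### B.1 A Bounded Chain

Let $K\ge1$ and $0<\tau\le1/(100\sqrt K)$. For $u\in[0,1]^K$, set $u_0=1$ and define

$$
\ell_i=u_i+\tfrac14u_{i-1}(1-u_i),\qquad q_i=(\ell_i-2\tau)_+,\qquad Z_i=\exp\Big(-\tfrac12\sum_{k=i}^Kq_k^2\Big),
$$

$$
\Psi_K(u)=\sum_{i=1}^K(-1)^i(1-Z_i).
$$

Odd coordinates belong to the minimizer and even coordinates to the maximizer. The signed gradient $\psi$ thus has entries $\psi_i=(-1)^{i+1}\partial_i\Psi_K$.

**Lemma 2.** *The following hold on $[0,1]^K$.*

1. *$|\Psi_K|\le1$, $\|\nabla\Psi_K\|\le2$, and $\nabla\Psi_K$ is $6$-Lipschitz.*
2. *$\langle\psi(u),u-\mathbf 1\rangle\ge0$ and $\langle\psi(u),u\rangle\ge-3$.*
3. *If $u_K\le1/4$, there is a vector $d$ such that $0\le d_i\le1-u_i$ for all $i$, and*
$$c_1\le\|d\|\le\sqrt2,\qquad\langle-\psi(u),d\rangle\ge\tfrac12\|d\|^2,\qquad\text{where }c_1=1/4000.$$
4. *If $1\le t\le K$ and $u_i\le\tau$ for all $i\ge t$, then $\Psi_K$ agrees near $u$ with $\Psi_t$ applied to the first $t$ coordinates, with the same $\tau$.*

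*Proof.* Set $Z_{K+1}=1$, $R_0=0$ and $R_i=Z_i-R_{i-1}$. The sequence $Z_i$ is nondecreasing, so induction gives

$$0\le R_i\le Z_i,\qquad\sum_{t=1}^i(-1)^tZ_t=(-1)^iR_i.$$

Also $Z_iq_i^2/2\le Z_i(e^{q_i^2/2}-1)=Z_{i+1}-Z_i$. With $p_i=R_iq_i$, we obtain

$$
\|p\|^2\le\sum_ip_iq_i\le\sum_iZ_iq_i^2\le2.\tag{4}
$$

*Part 1.* $\Psi_K$ is an alternating sum of nonincreasing numbers in $[0,1]$, so $|\Psi_K|\le1$. Regard it as a function $\Phi$ of $q$. Writing $k=\min\{i,j\}$, we have

$$
\partial_i\Phi=(-1)^ip_i,\qquad\partial_i\partial_j\Phi=(-1)^iR_i\mathbf 1_{\{i=j\}}-(-1)^kR_kq_iq_j .
$$

Since $R_k\le\sqrt{Z_iZ_j}$, the second matrix has Frobenius norm at most $2$ by (4), which holds for every $q$. Hence $\|\nabla\Phi\|\le\sqrt2$ and $\|\nabla^2\Phi\|\le3$.

The function $\Phi$ depends only on the squares $q_i^2$. Therefore $\Psi_K$ is $C^1$, with $\nabla\Psi_K=(D\ell)^\top\nabla\Phi(q)$. The bidiagonal Jacobian $D\ell$ has norm at most $5/4$ and is $\frac12$-Lipschitz. Part 1 follows from $\frac54\sqrt2<2$ and $3(\frac54)^2+\frac{\sqrt2}2<6$.

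*Part 2.* Put $d_i=p_i(1-u_i)$ and $d_{K+1}=0$. Differentiation gives

$$
-\psi_i=p_i\big(1-\tfrac14u_{i-1}\big)-\tfrac14d_{i+1}.\tag{5}
$$

Because $u_0=1$,

$$
\langle\psi,u-\mathbf1\rangle=\sum_id_i\Big(1-\tfrac14u_{i-1}-\tfrac14(1-u_{i-1})\Big)=\tfrac34\sum_id_i\ge0 .
$$

Next, $u_i\le\ell_i\le q_i+2\tau$. By (4) and (5),

$$\langle-\psi,u\rangle\le\sum_ip_i(q_i+2\tau)\le2+2\tau\sqrt{2K}\le3.$$

*Part 3.* We use the same vector $d$. We have $0\le d_i\le1-u_i$ because $0\le p_i\le1$, and $\|d\|\le\sqrt2$ by (4). By (5), $-\psi_i\ge\frac34d_i-\frac14d_{i+1}$, so $\langle-\psi,d\rangle\ge\frac12\|d\|^2$.

It remains to bound $\|d\|$ from below. Let $k\in\{0,\dots,K\}$ be the largest index with $\sum_{i\ge k}u_i^2\ge1/4$. It exists because $u_0=1$, and $k<K$ because $u_K\le1/4$. From $q_i\le u_i+u_{i-1}/4$ we get

$$\Big(\sum_{i>k}q_i^2\Big)^{1/2}\le\tfrac12+\tfrac14\sqrt{5/4}<1.$$

Thus $u_i<1/2$ and $Z_i>1/2$ for all $i>k$. Note also that $\ell_{i+1}\ge u_i/4$.

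Suppose first that $u_k\ge1/4$. Then $q_{k+1}\ge\frac1{16}-\frac1{50}>\frac1{25}$. If $k=0$, then $R_{k+1}=Z_1>1/2$. If $k\ge1$, then $q_k\ge0.23$, and

$$R_{k+1}\ge Z_{k+1}-Z_k=Z_{k+1}\big(1-e^{-q_k^2/2}\big)\ge\tfrac1{80}.$$

In both cases $d_{k+1}\ge\frac1{80}\cdot\frac1{25}\cdot\frac12=c_1$.

Suppose instead that $u_k<1/4$. Then $\sum_{k<i<K}u_i^2\ge\frac14-\frac1{16}-\frac1{16}=\frac18$. For $k<i<K$, the identity $R_i+R_{i+1}=Z_{i+1}$ gives

$$
d_i+d_{i+1}\ge\tfrac12Z_{i+1}\min\{q_i,q_{i+1}\}\ge\tfrac14\big(\tfrac14u_i-2\tau\big).
$$

So $u_i\le16(d_i+d_{i+1})+8\tau$. Taking norms over these indices gives $8^{-1/2}\le32\|d\|+0.08$, and again $\|d\|\ge c_1$.

*Part 4.* For $i>t$ we have $\ell_i\le5\tau/4<2\tau$. Hence $q_i=0$ and $Z_i=1$ in a neighborhood of $u$. ∎

### B.2 The Selector

Let $0<\mu\le1$ and $M=2^m$. Index coordinates by pairs $(a,i)$, where $a\in\{\pm1\}^m$ and $i$ is an integer with $|i|\le\lceil1/\mu\rceil$. Let $\mathcal A$ be the set of vectors $\alpha$ whose blocks $\alpha_a=(\alpha_{a,i})_i$ all have norm at most $3/\sqrt M$. For $v=(\alpha,\beta)\in\mathcal A^2$, define

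$$
S_\theta(v)=\frac\mu2\big(\|\alpha\|^2-\|\beta\|^2\big)+\sum_{a,i}\big(\sin\langle a,\theta\rangle-i\mu\big)\alpha_{a,i}\beta_{a,i}-\frac\mu{\sqrt M}\sum_{a,i}\alpha_{a,i}.
$$

Let $V^S_\theta=(\nabla_\alpha S_\theta,-\nabla_\beta S_\theta)$.

**Lemma 3.** *The gradient and Hessian of $S$ in $(v,\theta)$ are bounded on $\mathcal A^2\times\mathbb R^m$ by absolute constants. There are also points $v(\theta)\in\mathcal A^2$ with the following properties.*

1. *$\langle V^S_\theta(v),v-v(\theta)\rangle=\mu\|v-v(\theta)\|^2$ for all $v$.*
2. *If $\|\theta\|,\|\theta'\|\le1/8$ and $\|\theta-\theta'\|\ge16\mu$, then $\|v(\theta)-v(\theta')\|\ge1/6$.*

*Proof.* The map $V^S_\theta$ is affine, and its linear part is $\mu I$ plus a skew-symmetric matrix. With $\lambda_a=\mu^{-1}\sin\langle a,\theta\rangle$, its zero $v(\theta)$ is

$$
(\alpha_{a,i},\beta_{a,i})=\frac{(1,\ \lambda_a-i)}{\sqrt M\,\big(1+(\lambda_a-i)^2\big)}.
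$$

This pair has squared norm $M^{-1}(1+(\lambda_a-i)^2)^{-1}$. The sum over $i$ is at most $(1+\pi)/M$, so $v(\theta)\in\mathcal A^2$. Property 1 follows.

For a uniformly random $a$ and a unit vector $e$, we have $\mathbb E\langle a,e\rangle^2=1$ and $\mathbb E\langle a,e\rangle^4\le3$. By the Paley–Zygmund inequality, $|\langle a,\theta-\theta'\rangle|\ge8\mu$ with probability at least $3/16$. By Chebyshev's inequality, each of $|\langle a,\theta\rangle|$ and $|\langle a,\theta'\rangle|$ exceeds $1$ with probability at most $1/64$. Since $\cos1>1/2$, at least a fraction $5/32>1/9$ of the blocks satisfy $|\lambda_a-\lambda_a'|\ge4$.

In such a block, take the integer $i$ nearest to $\lambda_a$. The $(a,i)$ pair of $v(\theta)$ has norm at least $0.89/\sqrt M$, while that of $v(\theta')$ has norm at most $0.28/\sqrt M$. Hence $\|v(\theta)-v(\theta')\|^2\ge\frac19\cdot\frac14$, which is Property 2.

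For the derivative bounds, $|\sin\langle a,\theta\rangle-i\mu|\le3$ gives $\|\nabla^2_{vv}S\|\le4$. Therefore $\|\nabla_vS\|\le4\|v-v(\theta)\|\le36$. Let $\partial_e$ denote differentiation in $\theta$ along a unit vector $e$. The block constraints and $\sum_a\langle a,e\rangle^2=M$ give

$$|\partial_eS|\le9,\qquad|\partial_e^2S|\le9,\qquad\|\partial_e\nabla_vS\|^2\le18.\qquad∎$$

### B.3 Combining the Chains and the Selector

**Parameters.** Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,30^{-2}]$ and $0$ on $[15^{-2},\infty)$. Let the absolute constant $C_0$ bound the gradient and Hessian of $v\mapsto\chi(\|v\|^2)$. For $\rho>0$, set

$$
T=\lfloor\rho^{-2}\rfloor,\qquad\mu=900(18C_0+3)\rho^2 .
$$

We take $\rho$ small enough that $\mu\le1$, $2C_0\rho\le1$ and $24\rho\le c_1$.

Let $\mathcal C\subset\{\theta:\|\theta\|\le1/8\}$ be a nonempty set with pairwise distances at least $16\mu$. Put $J=\mathcal C\cup\{\circ\}$, where $\circ$ labels the spare chain. Given a budget $Q$, set $K=T+Q+1$ and $\tau=1/(100\sqrt K)$.

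An instance is specified by a point $\theta^*\in\mathcal C$ and an injection $\pi:J\times[K]\to[\mathsf D]$. The integer $\mathsf D$ is chosen in Appendix C. Chain $j$ has length $K_j=T$ if $j=\theta^*$, and $K_j=K$ otherwise.

**Domain.** Let

$$\mathcal S=\{s'\in[0,\rho]^{\mathsf D}:\|s'\|\le1\},\qquad\mathcal X=\mathcal Y=\mathcal A\times\mathcal S.$$

Then $\mathcal W$ has diameter at most $9$ and does not depend on $(\theta^*,\pi)$. Write $x=(\alpha,s')$, $y=(\beta,s'')$, $v=(\alpha,\beta)$ and $s=(s',s'')$. The coordinates of chain $j$ are

$$
u^j_i=s'_{\pi(j,i)}/\rho\quad(i\text{ odd}),\qquad u^j_i=s''_{\pi(j,i)}/\rho\quad(i\text{ even}),
$$

and we put $u^j=(u^j_1,\dots,u^j_{K_j})$.

**Objective.** For $j\in\mathcal C$, let $\omega_j(v)=\chi(\|v-v(j)\|^2)$. These functions have disjoint closed supports by Lemma 3, since $2/15<1/6$. Put $\omega_\circ=1-\sum_{j\in\mathcal C}\omega_j$, and define

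$$
H(w)=\rho^2\sum_{j\in J}\omega_j(v)\,\Psi_{K_j}(u^j),\qquad F_\theta(w)=S_\theta(v)+H(w).
$$

**Lemma 4.**

1. *$\|\nabla H\|\le3\rho$. The gradient of $F$ in $(w,\theta)$ is bounded by $L_0$ and is $L_0$-Lipschitz, for an absolute constant $L_0\ge1$.*
2. *$F_{\theta^*}$ satisfies the Minty condition.*
3. *If $u^j_{K_j}\le1/4$ for every $j\in J$, then $\|G_{\theta^*}(w)\|\ge c_1^2\rho/48$.*

*Proof. Part 1.* Near any point, only $\omega_\circ$ and at most one other weight are nonzero. By Lemma 2, each function $s\mapsto\rho^2\Psi_{K_j}(u^j)$ is bounded by $\rho^2$ and has a $6$-Lipschitz gradient of norm at most $2\rho$. Hence

$$\|\nabla_vH\|\le2C_0\rho^2\le\rho,\qquad\|\nabla_sH\|\le2\rho.$$

By the product rule, $\nabla H$ is locally Lipschitz with an absolute constant. It is therefore Lipschitz on the convex set $\mathcal W$. Lemma 3 covers $S$.

*Part 2.* Let $w^*=(v(\theta^*),s^*)$, where $s^*$ equals $\rho$ on the $T$ coordinates of chain $\theta^*$ and $0$ elsewhere. This point is feasible because $T\rho^2\le1$.

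Write $\psi^j$ for the signed gradient of chain $j$ at $u^j$. The $s$-block contributes

$$
\rho^2\omega_{\theta^*}\langle\psi^{\theta^*},u^{\theta^*}-\mathbf1\rangle+\rho^2\sum_{j\ne\theta^*}\omega_j\langle\psi^j,u^j\rangle\ \ge\ -3\rho^2(1-\omega_{\theta^*})
$$

to $\langle V_{\theta^*}(w),w-w^*\rangle$, by Lemma 2. The $v$-block contributes at least

$$\mu\|v-v(\theta^*)\|^2-9\|\nabla_vH\|.$$

If $\|v-v(\theta^*)\|\le1/30$, then $\omega_{\theta^*}=1$ and $\nabla_vH=0$, so both contributions are nonnegative. Otherwise their sum is at least $\mu/900-18C_0\rho^2-3\rho^2=0$.

*Part 3.* Let $V_s$ and $G_s$ be the $s$-blocks of $V_{\theta^*}(w)$ and $G_{\theta^*}(w)$. Choose $j$ with $\omega_j(v)\ge1/2$. Take the vector $d$ of Lemma 2 for chain $j$, and place it on that chain's coordinates. Set

$$\lambda=\rho\|d\|\in[c_1\rho,\sqrt2\rho],\qquad\tilde s=(1-\lambda)s+\rho d.$$

The point $\tilde s$ meets the box constraints because $0\le d_i\le1-u^j_i$. It meets the norm constraints by the triangle inequality. Moreover, $\|s-\tilde s\|\le(\sqrt2+1)\lambda\le4\rho$. By Lemma 2 and $\lambda\ge24\rho^2$,

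$$
\langle V_s,s-\tilde s\rangle=\lambda\langle V_s,s\rangle+\rho^2\omega_j\langle-\psi^j,d\rangle\ge-3\rho^2\lambda+\frac{\lambda^2}4\ge\frac{c_1^2\rho^2}8 .
$$

Now let $\bar s=s-G_s$, which is the projection of $s-V_s$ onto $\mathcal S^2$. The projection inequality gives

$$\langle V_s,\bar s-\tilde s\rangle\le\langle G_s,\bar s-\tilde s\rangle\le\|G_s\|\,\|s-\tilde s\|.$$

Therefore

$$\langle V_s,s-\tilde s\rangle\le\|G_s\|\big(\|V_s\|+\|s-\tilde s\|\big)\le6\rho\|G_s\|.$$

Comparing the two bounds proves the claim. ∎

**Noise and normalization.** Let $\zeta$ be a Bernoulli variable with mean $\gamma$, where $1/\gamma=1+\nu^2/(9\rho^2)$. Define

$$
g(w;\xi)=(w,\xi),\qquad f\big((w,\theta);\zeta\big)=S_\theta(v)+\frac\zeta\gamma H(w),\qquad h=r=0.
$$

This has the form (1)–(2). Gradient calls are unbiased, with variance at most $9\rho^2(1/\gamma-1)=\nu^2$.

Finally, replace $\mathcal W$ by $\mathcal W/9$, and replace $f((w,\theta);\zeta)$ by $f((9w,\theta);\zeta)/(81L_0)$. The rescaled instance satisfies Assumptions 1 and 2. By (3), its residual at $w/9$ is at least $1/(9L_0)$ times the original residual at $w$. Choose

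$$\rho=500L_0\,\epsilon/c_1^2,$$

which is small enough when $\epsilon\le\epsilon_0$. Since $500>9\cdot48$, no point covered by Part 3 of Lemma 4 is $\epsilon$-stationary after rescaling. We also have

$$
\mu\le C\epsilon^2,\qquad T/\gamma\ge c\,Q_0.\tag{6}
$$

The rescaling is the same for all instances, so we continue in the original coordinates.

## C Proof of the Lower Bound and the Trade-off

The next lemma allows the algorithm side information, such as inner samples. Its law is $P_{\theta^*}$, and given $\theta^*$ it is independent of $\pi$ and of the gradient noise. Fix a law $P_0$ that dominates all the $P_\theta$, and define

$$
\Lambda=\max_{\theta\in\mathcal C}\ \mathbb E_{P_0}\Big[\Big(\frac{dP_\theta}{dP_0}\Big)^2\Big].
$$

**Lemma 5.** *Suppose $Q\le T|\mathcal C|/(4\gamma\Lambda)$. For sufficiently large $\mathsf D$, every algorithm with budget $Q$ succeeds with probability at most $3/5$ on some instance of Appendix B.3.*

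*Proof.* Draw $\theta^*$ and $\pi$ independently and uniformly. We compare the real run with a reference run that has the same side information, internal randomness and variables $\zeta$.

*The reference run.* Keep a counter $t_j$ for each chain, initially $0$. Call a pair $(j,i)$ *exposed* if $i\le t_j$. At a query $(w,\theta)$, call chain $j$ *active* if $j=\circ$ or $\|v-v(j)\|<1/15$. At most one chain in $\mathcal C$ is active.

If $\zeta=0$, answer with the value and gradient of $S$. If $\zeta=1$, first increase each active counter by one. Then answer with the value and gradient of

$$
S_\theta(v)+\frac{\rho^2}\gamma\sum_{j\text{ active}}\omega_j(v)\,\Psi_{t_j}(u^j_1,\dots,u^j_{t_j}).
$$

These answers do not use $\theta^*$, and they use $\pi$ only on exposed pairs. Every counter stays at most $Q<K$.

*Guessing a hidden coordinate.* Call an index $k\in[\mathsf D]$ *heavy* at $w$ if $\max\{s'_k,s''_k\}>\rho\tau$. A feasible point has at most $2(\rho\tau)^{-2}$ heavy indices. Let $\mathcal E_1$ be the event that, at some query or at the output of the reference run, $\pi(j,i)$ is heavy for a pair that was unexposed when the point was submitted.

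Condition on the past, including the exposed values of $\pi$. Each unexposed value is then uniform on a set of at least $\mathsf D-2Q$ indices. Hence

$$
\Pr(\mathcal E_1)\le\frac{2(Q+1)|J|K}{\rho^2\tau^2(\mathsf D-2Q)}.
$$

We choose $\mathsf D$ so that this is at most $1/10$.

*Finishing the short chain.* Let $\mathcal E_2$ be the event that $t_{\theta^*}\ge T$ at the end of the reference run. Suppose for the moment that the side information is drawn from $P_0$, and write $\Pr_0$ for probabilities in this experiment. Then $\theta^*$ is independent of the counters. The sum $\sum_{j\in\mathcal C}t_j$ is at most the number of calls with $\zeta=1$, whose mean is at most $\gamma Q$. Therefore

$$\Pr\nolimits_0(\mathcal E_2)\le\frac{\gamma Q}{T|\mathcal C|}.$$

Changing the law back to $P_{\theta^*}$ and applying the Cauchy–Schwarz inequality gives

$$\Pr(\mathcal E_2)\le\sqrt{\Lambda\Pr\nolimits_0(\mathcal E_2)}\le\tfrac12.$$

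*Comparison with the real run.* Suppose neither event occurs, and consider a call with $\zeta=1$. For an inactive chain, $\omega_j$ and $\nabla\omega_j$ vanish at the query. For an active chain, the updated counter satisfies $t_j<K_j$, and $u^j_i\le\tau$ for all $i\ge t_j$. By Part 4 of Lemma 2, the reference answer equals the real answer. The answers also agree when $\zeta=0$, so the two runs coincide by induction.

At the output, every pair $(j,K_j)$ is unexposed, so $u^j_{K_j}\le\tau<1/4$. By Lemma 4 and our choice of $\rho$, the rescaled output is not $\epsilon$-stationary. The success probability, averaged over $(\theta^*,\pi)$, is thus at most $\frac1{10}+\frac12$. Some fixed instance attains at most this average. ∎

### C.1 Proof of Theorem 2

Translate the parameter so that $0\in\mathcal U$. Let $\mathcal C$ be a maximal $16\mu$-separated subset of $\mathcal U$. It is a $16\mu$-net, so $|\mathcal C|\ge N(\mathcal U,16\mu)$. There is no side information, so $\Lambda=1$. Since $3/5<2/3$, Lemma 5 and (6) give the result. ∎

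### C.2 Proof of Theorem 3

*Upper bound.* Let $\mathcal U$ be the ball of radius $4\sigma/\sqrt n$ around the sample mean. Its diameter is at most $\epsilon/2$. By Chebyshev's inequality, it contains $\theta^*$ with probability at least $15/16$. A volume comparison gives

$$N(\mathcal U,b)\le\max\Big\{1,\frac{12\sigma}{b\sqrt n}\Big\}^m.$$

Theorem 1 gives the stated budget, with success probability at least $\frac{15}{16}\cdot\frac34>\frac23$.

*Lower bound.* First take $\mathcal C=\{0\}$ and $\xi\equiv0$. Then $\Lambda=1$, and Lemma 5 gives $Q^*(n)\ge T/(4\gamma)$.

Next suppose $\sigma>0$, and let $\delta=\sigma/\sqrt n\le1/8$. Let $\mathcal C$ be a maximal $16\mu$-separated subset of the ball of radius $\delta$ around $0$. A volume comparison gives $|\mathcal C|\ge(\delta/(16\mu))^m$.

Take $\xi\sim\mathcal N(\theta^*,\frac{\sigma^2}mI)$. Let $P_\theta$ be the law of the $n$ samples when the mean is $\theta$. Then

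$$\Lambda=\max_{\theta\in\mathcal C}\exp\big(nm\|\theta\|^2/\sigma^2\big)\le e^m,$$

and Lemma 5 gives

$$
Q^*(n)\ge\frac T{4\gamma}\Big(\frac{\sigma}{16e\,\mu\sqrt n}\Big)^m .
$$

The two lower bounds and (6) prove the claim.

*Too few samples.* Take $\mathcal X=[-\frac12,\frac12]$, $\mathcal Y=\{0\}$ and $F_\theta=\theta_1x$. Let $\xi_1\sim\mathcal N(\pm2\epsilon,\sigma^2)$, with the other coordinates of $\xi$ equal to zero. Both instances satisfy Assumptions 1 and 2, and they have the same gradient oracle.

Their $\epsilon$-stationary points lie within $\epsilon$ of opposite endpoints of $\mathcal X$. Success on both therefore requires the two sample laws to have total variation distance at least $1/3$. By Pinsker's inequality, this distance is at most $2\epsilon\sqrt n/\sigma$. Hence $n\ge\sigma^2/(36\epsilon^2)$. ∎

### C.3 Proof of Theorem 4

Let $n_0=\epsilon^{-4+4/(m+2)}\ge\epsilon^{-8/3}$. Since $Q_0=\epsilon^{-2}$,

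$$
\frac1{\epsilon^2\sqrt{n_0}}=\epsilon^{-2/(m+2)}\ge1,\qquad Q_0\Big(\frac1{\epsilon^2\sqrt{n_0}}\Big)^m=n_0 .
$$

Let $c$ and $C$ be the constants of Theorem 3. For $n=\lceil\max\{C^2,256\}\,n_0\rceil$, that theorem gives $Q^*(n)\le Cn_0$. This proves the upper bound.

For the lower bound, put $n_1=\lfloor c^2n_0\rfloor$. If $\epsilon_0$ is small enough, then $n_1\ge256/\epsilon^2$, and Theorem 3 gives $Q^*(n_1)\ge cn_0$. The function $Q^*$ is nonincreasing. Every $n$ therefore satisfies either $n>c^2n_0$ or $Q^*(n)\ge cn_0$. ∎
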